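# Replica Symmetry for Semidefinite Relaxations with Wigner Noise and o(n²) Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Javanmard, Montanari and Ricci-Tersenghi predicted the accuracy of certain semidefinite programs (SDPs) by the cavity method. They relied on the expectation that convexity makes the replica-symmetric calculation exact. We prove a general form of this principle and show where it stops.

Consider maximizing $\langle W,X\rangle+F(X)$ over $n\times n$ positive semidefinite matrices of trace one, with $W$ a GOE or GUE matrix. Here $F$ is a concave function of $o(n^2)$ linear statistics of $X$ (hard constraints are allowed), plus a concave penalty with Frobenius Lipschitz constant $o(\sqrt n)$. The optimum is asymptotically equal to that of an auxiliary problem in which $W$ is replaced by a thin matrix with independent entries. No separability, symmetry or constraint qualification is needed. The conclusion can fail with $\alpha n^2$ statistics, for any $\alpha>0$.

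We also prove two statistical results. In the real rank-one spiked model with a bounded i.i.d. prior, no program in this class has larger asymptotic overlap with the signal than Bayes approximate message passing. For programs that constrain diagonal blocks of fixed size, including $O(d)$ and $U(d)$ synchronization, we obtain a single-site formula for the value and a closed form for the detection threshold.

## 1 Introduction

Convex relaxation is a standard way to make a combinatorial estimation problem tractable. For vector estimators with Gaussian designs, its statistical cost can be computed exactly. Gordon's inequality [Gor85] replaces the design by two Gaussian vectors, and convexity makes the replacement lossless [Sto13, TOH15].

This argument does not cover SDPs whose cost is a noisy matrix. The optimizer can have diverging rank, and the noise acts quadratically on its factors. Javanmard, Montanari and Ricci-Tersenghi [JMR15] therefore used statistical mechanics. They viewed the SDP as a spin glass with $k$-component spins, made the replica-symmetric calculation, and let $k\to\infty$. Their reason for trusting the answer was that the limiting problem is convex.

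This paper asks for which SDPs that reasoning is valid, and how accurate those SDPs can be as estimators. We observe
$$Y=(\text{signal})+W,$$
where $W$ is an $n\times n$ GOE or GUE matrix with off-diagonal variance $1/n$. Three examples will guide the discussion.

**Synchronization.** The signal is $(\lambda/\nu)xx^*$, where $x$ stacks $\nu$ unknown elements of $O(d)$ or $U(d)$ and $n=d\nu$. The relaxation fixes the diagonal blocks of $X\succeq0$ to be the identity. The case $d=1$ is the subject of [JMR15]. For $\mathbb Z_2$, Montanari and Sen [MS16] proved that the normalized value leaves $2$ at $\lambda=1$. Sharp error bounds and tightness results are known at high signal-to-noise ratio [GZ21, Lin20].

**Misspecified synchronization.** A block-diagonal perturbation is added to $Y$. This is a Gaussian counterpart of the experiment with planted cliques in [JMR15].

**Structured principal components.** The signal is $(\lambda/n)xx^{\mathsf T}$, with i.i.d. coordinates $x_i$. The statistician may design any constraints or penalties to exploit the prior. For sparse priors there is a *hard phase*, where the Bayes estimator beats approximate message passing (AMP) [LM19]. The standard sparse PCA relaxation is known to miss the information limit [KNV15]. Fan and Montanari [FM16] put forward the broader conjecture that, on sparse graphs, SDPs do no better than local algorithms.

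## 2 Illustrations

The precise statements are in Section 3. Their main consequences are as follows.

1. *Replica symmetry is exact below quadratic size.* For any SDP with fixed trace and $o(n^2)$ constraints independent of $W$, the replica-symmetric upper bound on the value is asymptotically attained. For $\mathbb Z_2$ synchronization, the normalized value converges to
$$\lim_{k\to\infty}\ \sup\Big\{\lambda\|\mathbb EV\|^2+2\,\mathbb E\langle \Xi,\Sigma^{1/2}V\rangle\Big\},\qquad \Sigma=\mathbb E\,VV^{\mathsf T}.$$
The supremum is over random unit vectors $V\in\mathbb R^k$ coupled with $\Xi\sim\mathsf N(0,I_k)$. With Lagrange multipliers for $\mathbb EV$ and $\Sigma$, this functional becomes twice the replica-symmetric ground-state energy of [JMR15].

2. *Convexity alone is not enough.* There are convex programs on $\alpha n^2$ entries of $X$ for which the bound is not attained.

3. *These relaxations do not enter the hard phase.* For a bounded i.i.d. real prior, the overlap of the optimizer is at most that of Bayes AMP, whatever the design of the $o(n^2)$ constraints.

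4. *Robustness can be quantified.* In $\mathbb Z_2$ synchronization with uniform signs, perturb a fraction $\alpha$ of the $d\times d$ diagonal blocks by i.i.d. bounded matrices independent of the signal. The SDP threshold is then at most $(1-\alpha+\alpha/\sqrt d)^{-1}$, however large the bound on the perturbation.

## 3 Analytical results

### 3.1 A comparison theorem

Let $\mathbb F=\mathbb R$ or $\mathbb C$, and $\Delta=\{X\in\mathbb F^{n\times n}:X\succeq0,\ \operatorname{Tr}X=1\}$. We consider objectives
$$F(X)=f(\mathcal AX)+g(X),\qquad F\not\equiv-\infty\text{ on }\Delta .$$
Here:

- $\mathcal A$ is a linear map into $\mathbb R^N$;
- $f:\mathbb R^N\to[-\infty,\infty)$ is concave and upper semicontinuous;
- $g:\Delta\to\mathbb R$ is concave and $L$-Lipschitz in Frobenius norm.

We say that $F$ has *complexity* $r\ge1$ if $N\le r^2$ and $L^2\le r$.

Hard constraints are the values $f=-\infty$. A signal of any rank is one more linear statistic. The entrywise penalty $-\tau\|X\|_1$ has complexity $o(n)$ when $\tau=o(n^{-1/2})$.

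Let $G\in\mathbb F^{n\times k}$ have i.i.d. centered Gaussian entries of variance $1/n$, and write $\|\cdot\|_*$ for the nuclear norm. The original and auxiliary problems are
$$\Phi=\max_{X\in\Delta}\{F(X)+\langle W,X\rangle\},\qquad \Psi_k=\max_{X\in\Delta}\{F(X)+2\|XG\|_*\}.$$
Both have Gaussian concentration at scale $n^{-1/2}$.

**Theorem 1.** *There is a universal constant $C$ such that, for every deterministic $F$ of complexity $r$,*
$$\mathbb E\Psi_k\le\mathbb E\Phi+C\Big(\frac{k+r}{n}\Big)^{1/22}\qquad(1\le k\le n),\tag{1}$$
$$\mathbb E\Phi\le\mathbb E\Psi_k+4\sqrt{r/k}\qquad(6r\le k\le n).\tag{2}$$
*In particular, $\Phi-\Psi_k\to0$ in probability if $r=o(k)$ and $k=o(n)$.*

As with Gordon's inequality, information about solutions transfers too.

**Corollary 2.** *Let $r=o(k)$ and $k=o(n)$. Let $\mathcal S\subset\Delta$ be deterministic, and let $\mathcal S^+$ be its closed Frobenius $4/\sqrt k$-neighborhood in $\Delta$. Fix $\delta>0$. Suppose that, with high probability, the auxiliary objective is at most $\Psi_k-\delta$ on $\mathcal S^+$. Then, with high probability, the original objective is at most $\Phi-\delta/2$ on $\mathcal S$.*

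**Proposition 3.** *For every $\alpha>0$, there are real programs with $g=0$ and $N\le\alpha n^2$ such that $\liminf(\mathbb E\Phi-\mathbb E\Psi_k)>0$ for all $k=o(n)$. There are others such that $\liminf(\mathbb E\Psi_k-\mathbb E\Phi)>0$ for all $k\ge1$.*

Inequality (2) combines the Sudakov–Fernique inequality with the rank reduction of Barvinok and Pataki [Bar95, Pat98]. The substance is (1). Montanari and Richard [MR16] matched a Sudakov–Fernique bound for nonnegative PCA by running AMP, but no such algorithm is at hand for a general $F$. Free probability [Leh99, BBvH23] evaluates a fixed dual certificate, whereas the optimal certificate depends on $W$.

The proof of (1) has three steps.

- $(i)$ We reveal $W$ along the leading eigenvectors of the *average* auxiliary optimizer. This loses almost nothing in the auxiliary problem.
- $(ii)$ After a bounded number of rounds, the average optimizer is spread out on the unrevealed subspace. It is feasible by convexity.
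- $(iii)$ The spread-out part can be aligned with the remaining noise without changing $\mathcal AX$. It earns as much as it did in the auxiliary problem, because the constraints remove only $o(n^2)$ directions.

Step $(i)$ uses Bolthausen's conditioning technique [Bol14], and step $(ii)$ is in the spirit of correlation rounding [RT12]. Step $(iii)$ uses the regularizer $\operatorname{Tr}X^{1/2}$, familiar from [ALO15].

### 3.2 The limits of SDP estimators

Let $\pi$ be a nondegenerate law on $\mathbb R$ with bounded support. Let the $x_i$ be i.i.d. from $\pi$, and $Y=(\lambda/n)xx^{\mathsf T}+W$ with $\lambda>0$. For independent $x_1\sim\pi$ and $Z\sim\mathsf N(0,1)$, set
$$\Gamma(\gamma)=\lambda^2\,\mathbb E\big\{\mathbb E[x_1\mid\sqrt\gamma\,x_1+Z]^2\big\},\qquad q_*=\lambda^{-2}\inf\{\gamma>0:\Gamma(\gamma)<\gamma\}.$$
This is the squared overlap that Bayes AMP reaches from vanishing side information.

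**Theorem 4.** *Let $F$ be deterministic, possibly depending on $n,\pi,\lambda$, with complexity $o(n)$. Let $X\in\Delta$ maximize $F(X)+\langle Y,X\rangle$ up to an error $o_P(1)$. Then*
$$\tfrac1n\langle x,Xx\rangle\le q_*+o_P(1).$$
*For fixed $\tau>0$, also $\frac1n\langle x,v\rangle^2\le q_*+o_P(1)$, uniformly over unit vectors $v$ with $\tau vv^{\mathsf T}\preceq X$. This covers every eigenvector of $X$ with eigenvalue at least $\tau$.*

AMP was known to be optimal among first-order methods [MWu24] and, under suitable conditions, among low-degree polynomials [MW22, FJSW26]. Celentano and Montanari [CM22] proved a barrier for convex penalties in linear regression. Theorem 4 is an unconditional barrier for SDPs, and it does not require $f$ to be efficiently computable.

### 3.3 Synchronization and phase transitions

Fix $d,p$, and let $n=d\nu$ with $\nu\to\infty$. Let $\mathcal L$ be a linear space of traceless Hermitian $d\times d$ matrices, and put $\mathcal K=\{B\succeq0:B-I\in\mathcal L\}$.

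Let $(x_i,A_i)_{i\le\nu}$ be i.i.d. and bounded, with $x_i\in\mathbb F^{d\times p}$ not almost surely zero and $A_i$ Hermitian. Stack the $x_i$ into $x$, and set
$$Y=\frac\lambda\nu xx^*+\operatorname{diag}(A_1,\dots,A_\nu)+W,\qquad \mathrm{SDP}=\max\Big\{\frac{\langle Y,X\rangle}n:X\succeq0,\ X_{ii}\in\mathcal K\Big\}.$$
The overlap of an optimizer is $\langle xx^*,X\rangle/(\nu n)$.

Let $\Xi\in\mathbb F^{d\times k}$ be standard Gaussian and independent of $(x_1,A_1)$. For $k\ge d$, define
$$e_k(\lambda)=\frac1d\sup\Big\{\lambda\|\mathbb E\,x_1^*V\|_F^2+\mathbb E\langle A_1,VV^*\rangle+2\,\mathbb E\langle\Xi,V\Sigma^{1/2}\rangle\Big\},\qquad\Sigma=\frac{\mathbb E\,V^*V}d.\tag{3}$$
The supremum is over random $V\in\mathbb F^{d\times k}$ with $VV^*\in\mathcal K$, coupled with $(x_1,A_1,\Xi)$.

**Theorem 5.** *(a) In probability, $\mathrm{SDP}\to e(\lambda):=\lim_ke_k(\lambda)$, and $0\le e-e_k=O(k^{-1/2})$. The overlap converges to $e'(\lambda)$ at every $\lambda>0$ where the convex function $e$ is differentiable.*

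*(b) Define*
$$B_1=\arg\max_{B\in\mathcal K}\{\langle A_1,B\rangle+2\operatorname{Tr}B^{1/2}\},\qquad\lambda_c=\big\|\mathbb E\,x_1^*B_1^{1/2}x_1\big\|^{-1}.$$
*Then $e(\lambda)=e(0)$ for $0\le\lambda\le\lambda_c$, and $e(\lambda)>e(0)$ for $\lambda>\lambda_c$. The overlap vanishes for $\lambda<\lambda_c$ and stays bounded away from zero for $\lambda>\lambda_c$.*

For $O(d)$ and $U(d)$ synchronization, $\mathcal K=\{I\}$ and $\lambda_c=1$.

For misspecified $\mathbb Z_2$ synchronization, $\mathcal K$ is the set of correlation matrices, and $x_1$ is uniform on $\{\pm d^{-1/2}\}^d$ and independent of $A_1$. Hence $\lambda_c=d/\mathbb E\operatorname{Tr}B_1^{1/2}$. We have $B_1=I$ when $A_1=0$, and $\operatorname{Tr}B_1^{1/2}\ge\sqrt d$ always. This gives item 4 of Section 2.

## 4 Final considerations

For Gaussian Wigner noise, the replica-symmetric formula is thus exact for all SDPs of subquadratic complexity. Several questions are not settled here.

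- We do not prove that (3) is maximized on the symmetric ansatz by which [JMR15] reduce it to three scalar equations.
- Theorem 4 says nothing about eigenvectors whose eigenvalues vanish.
- We do not treat sparse graphs.
- We do not treat hard constraints on all entries, such as nonnegativity, or higher levels of the sum-of-squares hierarchy.

---

# Supplementary Information

## 5 Notations

We write $\langle A,B\rangle=\Re\operatorname{Tr}A^*B$, $\|\cdot\|$ for the operator norm, and $\dagger$ for the pseudoinverse. For an orthogonal projection $P$ we put $Q=I-P$, with matching subscripts. Maximizers and eigenvectors are selected measurably, and points where $F=-\infty$ are discarded. The constant $C$ is universal in Sections 6 and 7, and may depend on the fixed model parameters afterwards.

Set $s=1$ for $\mathbb R$ and $s=2$ for $\mathbb C$. A *Gaussian matrix* has i.i.d. centered entries of variance $1/n$. For Hermitian $A$,
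$$\langle W,A\rangle\sim\mathsf N\big(0,2\|A\|_F^2/(sn)\big),\qquad\langle G,Z\rangle\sim\mathsf N\big(0,\|Z\|_F^2/(sn)\big).$$

## 6 Preliminary facts

We use Gaussian concentration, the Hanson–Wright inequality, and three further standard facts.

**(G1)** An $a\times b$ Gaussian matrix has expected squared norm at most $C(a+b)/n$. The same holds for an $a\times a$ compression of $W$, with $b=a$. For $S\succeq0$ and $G$ of size $n\times k$, Bernstein's inequality and a net give [Ver18]
$$\mathbb E\big\|G^*SG-\tfrac{\operatorname{Tr}S}nI\big\|\le C\big(\|S\|_F\sqrt k+\|S\|k\big)/n .$$

**(G2)** (Sudakov–Fernique, see [Cha05].) Suppose separable centered Gaussian processes satisfy $\mathbb E(A_t-A_u)^2\le\mathbb E(B_t-B_u)^2$ for all $t,u$. Then $\mathbb E\sup(c_t+A_t)\le\mathbb E\sup(c_t+B_t)$ for deterministic $c_t$ bounded above.

**(G3)** Let $0=P_0\preceq P_1\preceq\cdots$ be projections, $W_j=W-Q_jWQ_j$, and $\mathcal F_j=\sigma(W_0,\dots,W_j)$. Suppose each $P_{j+1}$ is $\mathcal F_j$-measurable. Then, given $\mathcal F_j$, the matrix $Q_jWQ_j$ is distributed as $Q_jW'Q_j$ for an independent copy $W'$. This follows by induction from the independence of orthogonal Gaussian components.

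**Lemma 6.1.** *Let $k\ge6r$. For every $X\in\Delta$ and Hermitian $W$, there is $X'\in\Delta$ of rank at most $k$ such that*
$$\mathcal AX'=\mathcal AX,\qquad\langle W,X'\rangle=\langle W,X\rangle,\qquad\|X-X'\|_F\le4/\sqrt k .$$

*Proof.* Let $\ell=\lfloor k/4\rfloor$. Write $X=X_{\rm top}+B$, where $X_{\rm top}$ carries the $\ell$ largest eigenvalues, so that $B\preceq I/\ell$.

Consider the matrices $0\preceq M\preceq I/\ell$ that agree with $B$ in trace, in $\mathcal A$, and in $\langle W,\cdot\rangle$. Take an extreme point $M$ of this set, and suppose it has $j$ eigenvalues in $(0,1/\ell)$. Then $j(j+1)/2\le N+2$, since otherwise we could perturb $M$ in both directions within their eigenspace. Hence $j\le3r$.

At most $\ell$ eigenvalues of $M$ equal $1/\ell$. So $X'=X_{\rm top}+M$ has rank at most $2\ell+3r\le k$. Finally, $\|B-M\|_F^2\le\|B\|_F^2+\|M\|_F^2\le2/\ell\le16/k$. ∎

**Lemma 6.2.** *Let $V$ range over a set of $n\times k$ matrices with $\|V\|_F=1$, and let $c$ be bounded above. Put $Z_V=V(V^*V)^{1/2}$. Then*
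$$\mathbb E\sup\{c(V)+\langle W,VV^*\rangle\}\le\mathbb E\sup\{c(V)+2\langle G,Z_V\rangle\}.$$
*Moreover, $\langle G,Z_V\rangle\le\|VV^*G\|_*$.*

*Proof.* We have $(Z_VZ_V^*)^{1/2}=VV^*$. The Araki–Yamagami inequality [AY81] states that $\|(ZZ^*)^{1/2}-(Z'Z'^*)^{1/2}\|_F^2\le2\|Z-Z'\|_F^2$. This is exactly the hypothesis of (G2).

For the last claim, $Z_V=VV^*U$ with $U=V((V^*V)^\dagger)^{1/2}$ and $\|U\|\le1$. ∎

The next lemma says that mixing the columns of a thin Gaussian matrix is of little use to an optimizer.

**Lemma 6.3.** *Let $k\le K\le n$. For each index $t$, let $Z_t\in\mathbb F^{n\times K}$ and $O_t\in\mathbb F^{K\times k}$ satisfy $\|Z_t\|_*\le1$ and $\|O_t\|\le1$. Let $c_t$ be bounded above. For Gaussian matrices $G_k,G_K$ with $k$ and $K$ columns,*
$$\mathbb E\sup\{c_t+\langle G_k,Z_tO_t\rangle\}\le\mathbb E\sup\{c_t+\langle G_K,Z_t\rangle\}+C(K/n)^{1/3}.$$

*Proof.* Put $|Z|=(Z^*Z)^{1/2}$, a $K\times K$ matrix. We have $ZO-Z'O'=(Z-Z')O+Z'(O-O')$, and
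$$\|Z'(O-O')\|_F=\big\||Z'|(O-O')\big\|_F\le\big\||Z|O-|Z'|O'\big\|_F+\big\||Z|-|Z'|\big\|_F .$$
So, for $0<\delta\le1$,
$$\|ZO-Z'O'\|_F^2\le(1+\delta)\|Z-Z'\|_F^2+\frac4\delta\Big(\big\||Z|O-|Z'|O'\big\|_F^2+\big\||Z|-|Z'|\big\|_F^2\Big).$$
By (G2), we may replace $\langle G_k,Z_tO_t\rangle$ by
$$\sqrt{1+\delta}\,\langle G_K,Z_t\rangle+2\delta^{-1/2}\big(\langle G',|Z_t|O_t\rangle+\langle G'',|Z_t|\rangle\big),$$
with independent Gaussian matrices $G',G''$ of size at most $K\times K$.

This exceeds $\langle G_K,Z_t\rangle$ by at most $\delta\|G_K\|+2\delta^{-1/2}(\|G'\|+\|G''\|)$. Apply (G1) with $\delta=(K/n)^{1/3}$. ∎

## 7 Analytical results for general SDPs

### 7.1 The value of the bulk

Fix $0<\varepsilon\le1/5$ with $r\le\varepsilon^{22}n$, and put
$$m=\lceil\varepsilon^{12}n\rceil,\qquad J=\lceil\varepsilon^{-3}\rceil .$$
Then $m\le2\varepsilon^{12}n$ and $Jm\le4\varepsilon^9n$.

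Let $P$ be a projection of rank at most $\varepsilon^8n$, and let $\bar X\in\Delta$. Define the *extension* $P_+$ of $P$ by $\bar X$ as follows: $P_+-P$ projects onto $m$ leading eigenvectors of $Q\bar XQ$ within the range of $Q$. Set
$$w=\langle P_+-P,\bar X\rangle,\qquad D=Q_+\bar XQ_+,\qquad\beta=2\sqrt{\operatorname{Tr}D/n}\;\operatorname{Tr}D^{1/2}.$$
Note that $\|D\|\le1/m$. For every $X\in\Delta$, Hölder's inequality gives
$$\|QXQ-Q_+XQ_+\|_*\le2\langle P_+-P,X\rangle^{1/2}.\tag{4}$$

The next two results show that the auxiliary noise earns at most about $\beta$ on the range of $Q$, and that $W$ earns at least about $\beta$.

**Lemma 7.1.** *Let $k\le m$. Let $X\in\Delta$ be random, possibly dependent on $G$, with mean $\bar X$. Then*
$$2\,\mathbb E\|QXQG\|_*\le\beta+C\sqrt w+C\varepsilon .$$

*Proof.* By (4) and (G1), we may replace $QXQ$ by $X_+=Q_+XQ_+$ at cost $C\sqrt w$. Since $\mathbb EX_+=D$, the range of $X_+$ lies almost surely in that of $S=D^{1/2}$. Hence
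$$\|X_+G\|_*\le(\operatorname{Tr}X_+)^{1/2}\,\langle S^\dagger,X_+\rangle^{1/2}\,\|S^{1/2}G\| .$$
The first two factors have mean squares $\operatorname{Tr}D$ and $\operatorname{Tr}S\le\sqrt n$, and the first is at most one.

By (G1), $\|S^{1/2}G\|\le\sqrt{\operatorname{Tr}S/n}+\sqrt\zeta$, where $\zeta\ge0$ and $\mathbb E\zeta\le C\sqrt m/n$. Cauchy–Schwarz now gives $\mathbb E\|X_+G\|_*\le\beta/2+C(m/n)^{1/4}$. ∎

**Proposition 7.2.** *For every Hermitian $A$,*
$$\mathbb E\max_{X\in\Delta}\{F(X)+\langle A+QWQ,X\rangle\}\ge F(\bar X)+\langle A,\bar X\rangle+\beta-C\varepsilon .$$

*Proof.* **Reduction.** Write $\bar X=X_{\rm top}+B$, where $X_{\rm top}$ carries the $m$ largest eigenvalues. Then $\|B\|_F^2\le1/m$. Put $b=\langle Q,B\rangle$.

The matrix $QX_{\rm top}Q\preceq Q\bar XQ$ has rank at most $m$, so its trace is at most $w$. Thus $b\ge\operatorname{Tr}D$. Since $D$ is a compression of $\bar X$, we also have $\operatorname{Tr}D^{1/2}\le\operatorname{Tr}\bar X^{1/2}\le\operatorname{Tr}B^{1/2}+\sqrt m$.

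Let $\mathcal C$ be the set of $M\succeq0$ that agree with $B$ in trace, $\langle Q,\cdot\rangle$, $\langle A,\cdot\rangle$ and $\mathcal A$. For $M\in\mathcal C$, we have $X_{\rm top}+M\in\Delta$ and
$$F(X_{\rm top}+M)\ge F(\bar X)-L\|M\|_F-L/\sqrt m .$$
Also $L/\sqrt m\le\varepsilon^5$ and $\mathbb E\langle QWQ,X_{\rm top}\rangle=0$. It therefore suffices to prove
$$\mathbb E\max_{M\in\mathcal C}\{\langle QWQ,M\rangle-L\|M\|_F\}\ge2\sqrt{b/n}\,\operatorname{Tr}B^{1/2}-C\varepsilon\tag{5}$$
for every $B\succeq0$ with $\operatorname{Tr}B\le1$ and $\|B\|_F^2\le1/m$.

We may assume $B\succ0$. Indeed, apply (5) to $(1-\delta)B+\delta I/n$ and let $\delta\to0$. Limits of feasible points are feasible, so the reverse Fatou lemma gives (5) for $B$.

**A regularized problem.** For Hermitian $H$ and $\sigma,\kappa>0$, let
$$h(H,\sigma,\kappa)=\max_{M\in\mathcal C}\Big\{\langle H,M\rangle+2\sqrt{\sigma/n}\,\operatorname{Tr}M^{1/2}-\frac{\kappa n}2\|M\|_F^2\Big\}.$$
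The maximizer $M$ is unique. It is positive definite, because $B\succ0$ and the square root has infinite slope at zero. By the implicit function theorem, $h$ is smooth. Writing $\mu=\operatorname{Tr}M^{1/2}/\sqrt n\le1$, we have
$$\partial_\sigma h=\mu/\sqrt\sigma,\qquad\partial_\kappa h=-n\|M\|_F^2/2 .$$

Let $M$ have eigenvalues $y_i/n$ and eigenvectors $e_i$, and put
$$\ell_{ij}=\frac{y_i\sqrt{y_j}+y_j\sqrt{y_i}}{\sqrt\sigma}.$$
By the divided-difference formula, the negative Hessian of the regularizer multiplies the $(i,j)$ entry, in this basis, by $n(\ell_{ij}^{-1}+\kappa)$. Its inverse $\mathcal J$ multiplies that entry by
$$\frac{\ell_{ij}}{n(1+\kappa\ell_{ij})}\in\Big[\frac{\ell_{ij}-\kappa\ell_{ij}^2}n,\ \frac1{n\kappa}\Big].$$
The constraints have codimension at most $N+3$. Hence
$$\nabla_H^2h=\mathcal J^{1/2}(\mathrm{Id}-\Pi)\mathcal J^{1/2},$$
where $\Pi$ is an orthogonal projection of rank at most $N+3$ on the space of Hermitian matrices. In particular, the subtracted operator has trace at most $(N+3)/(n\kappa)$.

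Let $W'$ be an independent copy of $W$, and let $p_i=\langle e_i,Qe_i\rangle$. Over both fields, $\mathbb E|e_i^*QW'Qe_j|^2\ge p_ip_j/n$. Therefore
$$\tfrac12\mathbb E_{W'}\nabla^2_Hh[QW'Q,QW'Q]\ge\frac1{2n^2}\sum_{i,j}(\ell_{ij}-\kappa\ell_{ij}^2)p_ip_j-\frac{N+3}{n^2\kappa}.$$
The constraints give $n^{-1}\sum p_iy_i=b$. By Cauchy–Schwarz,
$$n^{-1}\sum(1-p_j)\sqrt{y_j}\le\sqrt{\operatorname{rank}P/n}\le\varepsilon^4 .$$
Also $\ell_{ij}^2\le2(y_i^2y_j+y_j^2y_i)/\sigma$ and $n^{-1}\sum y_i^2=n\|M\|_F^2$. Combining these,
$$\tfrac12\mathbb E_{W'}\nabla^2_Hh[QW'Q,QW'Q]\ge\frac{b(\mu-\varepsilon^4)}{\sqrt\sigma}-\frac{2b\kappa}\sigma\,n\|M\|_F^2-\frac{N+3}{n^2\kappa}.\tag{6}$$

**Interpolation.** For $t\in[0,1]$, set
$$\sigma(t)=\varepsilon^2+b(1-t),\qquad\kappa(t)=\varepsilon^{13}\sigma(t)^4,\qquad\varphi(t)=\mathbb E\,h\big(\sqrt t\,QWQ,\sigma(t),\kappa(t)\big).$$
The Hessian is bounded, so Gaussian integration by parts applies. The derivative in the first argument is the expectation of the left side of (6).

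The derivatives in $\sigma$ and $\kappa$ contribute $-b\mu/\sqrt\sigma$ and $(2b\kappa/\sigma)n\|M\|_F^2$. These cancel the main terms of (6). Since $\sigma\ge\varepsilon^2$ and $\kappa\ge\varepsilon^{21}$,
$$\varphi'(t)\ge-\varepsilon^3-\frac{4r^2}{n^2\varepsilon^{21}}\ge-C\varepsilon .$$

At $t=0$, choosing $M=B$ gives
$$\varphi(0)\ge2\sqrt{b/n}\operatorname{Tr}B^{1/2}-8\varepsilon^{13}n/m .$$
At $t=1$, the inequality $L\|M\|_F\le\frac{\kappa n}2\|M\|_F^2+\frac{L^2}{2\kappa n}$ shows that $\varphi(1)$ is at most the left side of (5) plus $2\varepsilon+L^2/(2n\varepsilon^{21})$. All errors are $O(\varepsilon)$, which proves (5). ∎

### 7.2 Proof of Theorem 1 and Corollary 2

Inequality (2) follows from Lemmas 6.1 and 6.2, since $L\le\sqrt r$.

For (1), put $\varepsilon=((k+r)/n)^{1/22}$. We may assume $\varepsilon\le1/5$, because $\mathbb E\Psi_k\le\max F+C$ and $\mathbb E\Phi\ge\max F$. Then $k\le m$.

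**The exploration.** Start from $P_0=0$, and use the notation of (G3). With $G$ independent of $W$, define
$$\psi_j=\mathbb E_G\max_{X\in\Delta}\big\{F(X)+\langle W_j+\varepsilon P_j,X\rangle+2\|Q_jXQ_jG\|_*\big\}.$$
The term $\varepsilon P_j$ rewards weight on the revealed subspace.

Let $X_j$ be a maximizer and $\bar X_j=\mathbb E_GX_j$. Let $P_{j+1}$ be the extension of $P_j$ by $\bar X_j$, with associated quantities $w_j,\beta_j$. We claim that, for $j<J$,
$$\mathbb E[\psi_{j+1}\mid\mathcal F_j]\ge\psi_j+\varepsilon w_j-C\varepsilon^4.\tag{7}$$

Condition on $\mathcal F_j$, and write $Q=Q_j$ and $Q_+=Q_{j+1}$. Write $P_{j+1}-P_j=EE^*$, where $E$ has $m$ orthonormal columns. Put $c(X)=F(X)+\langle W_j+\varepsilon P_{j+1},X\rangle$. Testing with $X_j$ gives
$$\psi_j+\varepsilon w_j\le\mathbb E\max\{c(X)+2\langle G,QXU\rangle\},$$
where the maximum is over $X\in\Delta$ and $U=QU\in\mathbb F^{n\times k}$ with $\|U\|\le1$.

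For each $U$, choose an $n\times k$ partial isometry $U'$ with the same range as $Q_+U$. Then $[E,U']$ is a partial isometry whose range contains that of $U$. So $U=[E,U']O$ with $\|O\|\le1$.

Apply Lemma 6.3 with $Z=QX[E,U']$ and $K=m+k$. For an independent $n\times m$ Gaussian matrix $G'$, we get
$$\psi_j+\varepsilon w_j\le\mathbb E\max\{c(X)+2\langle QG',XE\rangle+2\langle QG,XU'\rangle\}+C\varepsilon^4 .$$
Replacing $Q$ by $Q_+$ costs at most $2\mathbb E(\|E^*G'\|+\|E^*G\|)\le C\varepsilon^6$. After this replacement, the last term in braces is at most $2\|Q_+XQ_+G\|_*$.

By (G3), we may realize $Q_+G'$ as $Q_+WE$. Then
$$2\langle Q_+G',XE\rangle=\langle W_{j+1}-W_j,X\rangle-\langle E^*WE,E^*XE\rangle .$$
Since $\mathbb E\|E^*WE\|\le C\varepsilon^6$, this proves (7).

**Stopping.** We have $\psi_0=\mathbb E\Psi_k\ge\max F$. Since $\|W_J\|\le2\|W\|$, we also have $\mathbb E\psi_J\le\max F+C$. Summing (7) yields $\varepsilon\sum_{j<J}\mathbb Ew_j\le C$. Hence there is a deterministic $j<J$ with
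$$\mathbb Ew_j\le C\varepsilon^2,\qquad\mathbb E\psi_j\ge\mathbb E\Psi_k-C\varepsilon .$$
Concavity of $F$ and Lemma 7.1 give
$$\psi_j\le F(\bar X_j)+\langle W_j,\bar X_j\rangle+\beta_j+C\sqrt{w_j}+C\varepsilon .$$
By (G3) and Proposition 7.2 with $A=W_j$, the right side is at most $\mathbb E[\Phi\mid\mathcal F_j]+C\sqrt{w_j}+C\varepsilon$. Taking expectations proves (1). ∎

For Corollary 2, we may assume that $F$ is finite somewhere on $\mathcal S$. Lemmas 6.1 and 6.2 bound the expected original supremum over $\mathcal S$ by the expected auxiliary supremum over $\mathcal S^+$, plus $o(1)$.

All of these suprema concentrate. So the latter expectation is at most $\mathbb E\Psi_k-\delta+o(1)=\mathbb E\Phi-\delta+o(1)$, and the claim follows. ∎

### 7.3 Proof of Proposition 3

Let $\ell=\lfloor an\rfloor$, with $0<a<1/2$ and $a^2\le\alpha$. In both examples $F$ is zero on a convex set and $-\infty$ elsewhere.

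*First example.* Require the first two $\ell\times\ell$ diagonal blocks of $X$ to satisfy $X_{11}+X_{22}=I/\ell$. The trace condition forces $X$ to vanish outside these $2\ell$ coordinates. So $\|X\|\le2/\ell$ and $\Psi_k\le4k\|G\|/\ell$, whose mean tends to zero when $k=o(n)$.

Now take $X$ block diagonal, with $\ell X_{11}$ the positive spectral projection of $W_{11}-W_{22}$. This gives $\mathbb E\Phi\ge\mathbb E\operatorname{Tr}(W_{11}-W_{22})_+/\ell$, which has a positive limit by the semicircle law.

*Second example.* Let $\mathcal T$ consist of the normalized indicators of the subsets of $[\ell]$ of size $\lfloor\delta\ell\rfloor$. Require $X\in\operatorname{conv}\{vv^{\mathsf T}:v\in\mathcal T\}$. On $\Delta$, this is a condition on one $\ell\times\ell$ block.

Let $n\to\infty$ and then $\delta\to0$. The maximal inequality for Gaussians gives
$$\mathbb E\Phi\le2\sqrt{n^{-1}\log|\mathcal T|}\sim2\sqrt{a\delta\log(1/\delta)} .$$
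On the other hand, $\Psi_k\ge2\max_{v\in\mathcal T}\langle G_1,v\rangle$, where $G_1$ is the first column of $G$. Summing the largest entries, this maximum has mean asymptotic to $\sqrt{2a\delta\log(1/\delta)}$. So the lower bound on $\mathbb E\Psi_k$ is asymptotically $\sqrt2$ times the upper bound on $\mathbb E\Phi$. Fix $\delta$ small. ∎

## 8 Analysis of SDP estimators for the spiked model

We prove Theorem 4. We first reveal what AMP would learn, and then show that the SDP ignores the rest of the spike.

### 8.1 Revealing the AMP directions

The function $\Gamma$ is $C^1$ on $(0,\infty)$, and [GWSV11]
$$\Gamma'(\gamma)=\lambda^2\,\mathbb E\operatorname{Var}(x_1\mid\sqrt\gamma\,x_1+Z)^2>0 .$$
Fix $\gamma_+$ with $\Gamma(\gamma_+)<\gamma_+$. It can be taken arbitrarily close to $\lambda^2q_*$. By Sard's theorem, choose a regular value $\gamma_0\in(0,\gamma_+-\Gamma(\gamma_+))$ of the map $\gamma\mapsto\gamma-\Gamma(\gamma)$.

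The sequence $\gamma_{j+1}=\gamma_0+\Gamma(\gamma_j)$ increases strictly to the smallest fixed point $\gamma_\infty\le\gamma_+$. Minimality and regularity give $\Gamma'(\gamma_\infty)<1$. Put
$$q_j=\Gamma(\gamma_j)/\lambda^2,\qquad q_{-1}=0,\qquad\alpha_j=(q_{j-1}-q_{j-2})^{1/2},\qquad\delta_j=(q_j-q_{j-1})^{1/2}.$$

**Lemma 8.1.** *Fix $t\ge1$. On an enlarged probability space, there are data $\mathcal D$, a $\mathcal D$-measurable projection $P_0$ of rank $t$, and a GOE matrix $W'$ independent of $(x,\mathcal D)$, with the following properties. Write $z=Q_0x/\sqrt n$.*

1. *$Y-Q_0YQ_0$ is $\mathcal D$-measurable, and $Q_0YQ_0=\lambda zz^{\mathsf T}+Q_0W'Q_0$.*
2. *$\|P_0x\|^2/n\to q_{t-1}$ in probability.*
3. *Fix $K$. If $0\preceq S\preceq KI$ is a function of $(\mathcal D,W')$, then*
$$\lambda\langle z,Sz\rangle\le\big(\Gamma'(\gamma_t)\operatorname{Tr}S^2/n\big)^{1/2}+CK\delta_t+o_P(1),$$
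*with $C$ depending only on $\lambda$ and $\pi$.*

*Proof.* We use the orthogonalized form of AMP, as in [MWu24]. Let $g_0,g_1,\dots$ be independent standard Gaussian vectors, and let $y_0=\gamma_0x+\sqrt{\gamma_0}\,g_0$.

Given $y_j$, let $\hat x_j$ be obtained by applying to each coordinate the posterior mean of the scalar channel $\gamma_jx_1+\sqrt{\gamma_j}Z$. Let $u_1,u_2,\dots$ be the Gram–Schmidt orthonormalization of $\hat x_0,\hat x_1,\dots$, completed arbitrarily in case of degeneracy. Let $R_j$ project onto $u_1,\dots,u_j$. Define recursively
$$\xi_j=\sqrt n(I-R_j)Yu_j+R_jg_j+\lambda\alpha_j\sqrt n\sum_{i\le j}\alpha_iu_i,$$
$$\zeta_j=\langle u_j,Yu_j\rangle,\qquad y_j=y_{j-1}+\lambda\alpha_j\xi_j .$$
Take $\mathcal D=(y_0,(\xi_j,\zeta_j)_{j\le t})$ and $P_0=R_t$. These data determine $YR_t$. Gaussian conditioning, as in (G3), gives item 1.

Put $a_j=\langle u_j,x\rangle/\sqrt n$. Given $x$ and the past, $\xi_j$ and $\zeta_j$ are independent Gaussians, with covariances $I$ and $2/n$. Their means are
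$$\lambda\alpha_jx+\lambda(a_j-\alpha_j)(I-R_j)x-\lambda\alpha_j\sqrt n\sum_{i\le j}(a_i-\alpha_i)u_i\qquad\text{and}\qquad\lambda a_j^2 .$$
Call the resulting law of $(x,\mathcal D)$ $\mathbb P$. Let $\mathbb Q$ be the law in which the means are instead $\lambda\alpha_jx$ and $\lambda\alpha_j^2$. By the chain rule, the relative entropy up to step $j$ satisfies
$$\mathrm{KL}_j(\mathbb P\|\mathbb Q)\le C_t\,n\sum_{i\le j}\mathbb E_{\mathbb P}(a_i-\alpha_i)^2 .\tag{8}$$

Under $\mathbb Q$, the coordinates are i.i.d., and $\hat x_j$ is the posterior mean of $x$ after step $j$. So $\langle\hat x_i,\hat x_j\rangle/n\to q_{\min(i,j)}$ and $\langle x,\hat x_j\rangle/n\to q_j$. It follows that
$$a_j\to\alpha_j,\qquad\|P_0x\|^2/n\to q_{t-1},\qquad\|\hat x_t-P_0x\|/\sqrt n\to\delta_t .\tag{9}$$
All these quantities are continuous functions of bounded empirical averages near their limits. So every fixed deviation has $\mathbb Q$-probability $e^{-\Omega(n)}$.

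We now transfer to $\mathbb P$ by the inequality
$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal E))}.$$
The bounded variable $a_j$ depends only on $x$ and the steps before $j$. Induction with (8) therefore gives $\mathrm{KL}_t=o(n)$. So every event of exponentially small $\mathbb Q$-probability has vanishing $\mathbb P$-probability. This proves item 2.

Adjoin $W'$ independently under both laws. Under $\mathbb Q$, given $(\mathcal D,W')$, the vector $v=x-\hat x_t$ has independent, bounded, centered coordinates. Their variances $s_i$ satisfy $\lambda^2n^{-1}\sum s_i^2\to\Gamma'(\gamma_t)$. Hanson–Wright and Cauchy–Schwarz give
$$\lambda\langle v,Sv\rangle/n\le\big(\Gamma'(\gamma_t)\operatorname{Tr}S^2/n\big)^{1/2}+o_P(1),$$
again with exponentially small probability for fixed deviations. By (9), $\|z-v/\sqrt n\|\to\delta_t$. Transferring to $\mathbb P$ proves item 3. ∎

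### 8.2 The remaining spike is invisible

Normalize $\max F=0$. After changing $X$ on an event of vanishing probability, we may assume its suboptimality is at most a deterministic $o(1)$. Write $\Phi_Y$ for the optimum.

Fix $\lambda'>\lambda$ and $\rho<1$ with $(\lambda'/\lambda)\sqrt{\Gamma'(\gamma_\infty)}<\rho$. Then fix $\varepsilon\le1/5$, with $m,J$ as in Section 7.1. Finally take $t$ large in terms of these, and let $n\to\infty$.

**Exploration.** Starting from the $P_0$ of Lemma 8.1, define
$$A_j=(Y-Q_0YQ_0)+(Q_0W'Q_0-Q_jW'Q_j),\qquad\mathcal F_j=\sigma(\mathcal D,A_0,\dots,A_j).$$
Let $\bar X_j=\mathbb E[X\mid\mathcal F_j]$, and let $P_{j+1}$ be the extension of $P_j$ by $\bar X_j$. All these objects are functions of $(\mathcal D,W')$, and the ranks stay below $\varepsilon^8n$ for large $n$.

We have $\sum_{j<J}\mathbb Ew_j=\mathbb E\langle P_J-P_0,X\rangle\le1$. So some deterministic $j<J$ has $\mathbb Ew_j\le\varepsilon^3$. Fix this $j$ and drop the index. Then
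$$Y=A+\lambda zz^{\mathsf T}+QW'Q,$$
and $QW'Q$ is a compressed GOE matrix given $(\mathcal F,x)$. Since $zz^{\mathsf T}\succeq0$, Proposition 7.2 gives
$$\mathbb E\Phi_Y\ge\mathbb E\{F(\bar X)+\langle A,\bar X\rangle+\beta\}-C\varepsilon .\tag{10}$$

**Upper bound.** We claim that
$$\mathbb E\langle\lambda'zz^{\mathsf T}+QW'Q,X\rangle\le\mathbb E\beta+C\varepsilon+o(1).\tag{11}$$
Item 3 of Lemma 8.1 with $S=P_+$ gives $\|P_+z\|\le C\varepsilon+o_P(1)$, for $t$ large. Together with (4), this lets us replace the left side of (11) by $\mathbb E\langle\lambda'zz^{\mathsf T}+W',X_+\rangle$, where $X_+=Q_+XQ_+$. The cost is $C\varepsilon+o(1)$. Note that $\mathbb E[X_+\mid\mathcal F]=D$.

Set
$$S=\Big(\frac{nD}{\operatorname{Tr}D+\varepsilon^2}\Big)^{1/2}.$$
Then $\operatorname{Tr}S^2/n\le1$ and $\|S\|\le\varepsilon^{-7}$. For $t$ large, item 3 shows that $\lambda'\langle z,Sz\rangle\le\rho$ with high probability.

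If $D=0$, then $X_+=0$. Otherwise, let $\Lambda$ be the maximum of $\langle v,(\lambda'zz^{\mathsf T}+W'-S^\dagger)v\rangle$ over unit vectors $v$ in the range of $D$.

Condition on $(\mathcal F,x)$, on the event $\lambda'\langle z,Sz\rangle\le\rho$. Apply Lemma 6.2 with $k=1$, substitute $v=S^{1/2}u$, and drop the norm constraint. This gives
$$\begin{aligned}\mathbb E[\Lambda\mid\mathcal F,x]&\le\mathbb E_G\max_u\big\{-\|u\|^2+\lambda'\langle S^{1/2}z,u\rangle^2+2\langle S^{1/2}G,u\rangle\big\}\\&=\frac1n\Big(\operatorname{Tr}S+\frac{\lambda'\langle z,S^2z\rangle}{1-\lambda'\langle z,Sz\rangle}\Big).\end{aligned}$$
The second term in parentheses is bounded in $n$. By Gaussian concentration and the bound $\Lambda\le C+\|W'\|$, we get $\mathbb E(\Lambda-\operatorname{Tr}S/n)_+\to0$.

The range of $X_+$ lies almost surely in that of $D$. Therefore
$$\mathbb E\langle\lambda'zz^{\mathsf T}+W',X_+\rangle\le\mathbb E\Big\{\langle S^\dagger,D\rangle+\frac{\operatorname{Tr}S}n\operatorname{Tr}D\Big\}+o(1)\le\mathbb E\beta+\varepsilon+o(1).$$
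This proves (11).

**Conclusion.** By concavity, $\mathbb E\{F(X)+\langle A,X\rangle\}\le\mathbb E\{F(\bar X)+\langle A,\bar X\rangle\}$. Adding (11) and using (10) gives
$$\mathbb E\{F(X)+\langle Y,X\rangle\}+(\lambda'-\lambda)\,\mathbb E\langle z,Xz\rangle\le\mathbb E\Phi_Y+C\varepsilon+o(1).$$
Since $X$ is nearly optimal, $\limsup\mathbb E\langle z,Xz\rangle\le C\varepsilon/(\lambda'-\lambda)$.

Finally, $x/\sqrt n=P_0x/\sqrt n+z$. For $v$ as in the theorem, this gives
$$\frac{\|X^{1/2}x\|}{\sqrt n}\le\frac{\|P_0x\|}{\sqrt n}+\|X^{1/2}z\|,\qquad\frac{|\langle v,x\rangle|}{\sqrt n}\le\frac{\|P_0x\|}{\sqrt n}+\frac{\|X^{1/2}z\|}{\sqrt\tau}.$$
By item 2, $\|P_0x\|^2/n\le\gamma_+/\lambda^2$ with high probability. Let $\varepsilon\to0$, and then $\gamma_+\to\lambda^2q_*$. ∎

## 9 Analytical results for synchronization

### 9.1 Proof of Theorem 5(a)

Let $e_{k,\nu}$ be (3) with expectations replaced by empirical averages over $\nu$ i.i.d. triples $(x_i,A_i,\Xi_i)$.

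For fixed $k$, we have $e_{k,\nu}\to e_k$ in $L^1$. Indeed, $V$ ranges over a compact set, and the functional is continuous under quadratic Wasserstein convergence of the joint law. Limit points of empirical laws are admissible couplings, which gives the upper bound. Sampling $V_i$ from the conditional law of a given coupling gives the lower bound. Uniform integrability follows from (G1).

Condition on $(x_i,A_i)_{i\le\nu}$. After $X$ is divided by $n$, the program has complexity $O(\sqrt n)$. Take $G=\Xi/\sqrt n$, with $\Xi$ the stack of the $\Xi_i$. Then $e_{k,\nu}$ is exactly the supremum on the right side of Lemma 6.2 for this program.

Hence $e_{k,\nu}\le\Psi_k$, and (1) gives
$$\mathbb E_W\mathrm{SDP}\ge\mathbb E_\Xi e_{k,\nu}-o(1).$$
Lemma 6.2 also shows that the optimum over matrices of rank at most $k$ has mean at most $\mathbb E_\Xi e_{k,\nu}$.

It remains to bound the cost of the rank restriction. We use a random projection, as in [MS16]. Write an optimizer as $X=VV^*$, with $V_i=X_{ii}^{1/2}U_i$ and $U_iU_i^*=I_d$. Let $\Omega\in\mathbb F^{n\times k}$ have i.i.d. Gaussian entries of variance $1/k$. Let $U_i'$ be the polar factor of $U_i\Omega$, and put $V_i'=X_{ii}^{1/2}U_i'$. Then $V'V'^*$ is feasible, and
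$$\mathbb E\|U_i'-U_i\Omega\|_F^2\le\mathbb E\|U_i\Omega\Omega^*U_i^*-I\|_F^2\le2d^2/k .$$
Since $\mathbb E\,V\Omega\Omega^*V^*=X$, the rank restriction costs at most $C\|Y\|/\sqrt k$.

By Gaussian concentration, $e_k-o_P(1)\le\mathrm{SDP}\le e_k+C/\sqrt k+o_P(1)$ for every $k\ge d$. The sequence $e_k$ is nondecreasing, since a zero column can be appended to $V$. This proves convergence and the rate.

The overlap is a subgradient of the convex function $\lambda\mapsto\mathrm{SDP}$. It therefore converges wherever $e$ is differentiable. ∎

### 9.2 Proof of Theorem 5(b)

Drop the index $1$. The maximizer $B$ is unique and positive definite, because $I\in\mathcal K$. It is continuous in $A$, so $R=B^{-1/2}$ is bounded. Optimality gives $A+R\perp\mathcal L$. Thus, whenever $VV^*\in\mathcal K$,
$$\langle A,VV^*\rangle=\langle A,B\rangle+\operatorname{Tr}B^{1/2}-\langle V,RV\rangle .$$
Put $\mu=\mathbb E\operatorname{Tr}B^{1/2}/d$ and $e_0=\mathbb E\langle A,B\rangle/d+2\mu$.

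**Below the threshold.** Write $V=R^{-1}\Xi\Sigma^{1/2}+V'$. Since $\operatorname{Tr}\Sigma=1$ and $\Xi$ is independent of $(x,A)$, the objective in (3) equals
$$e_0+\frac1d\Big(\lambda\|\mathbb E\,x^*V'\|_F^2-\mathbb E\langle V',RV'\rangle\Big).$$
By Cauchy–Schwarz, $\|\mathbb E\,x^*V'\|_F^2\le\lambda_c^{-1}\mathbb E\langle V',RV'\rangle$. So $e(\lambda)\le e_0$ for $\lambda\le\lambda_c$.

**Above the threshold.** Split $\Xi=(\xi,\Xi')$, where $\xi$ is the first column. Let $u\in\mathbb F^d$ be a bounded function of $(x,A,\xi)$, and put $\sigma^2=\mathbb E\|u\|^2/d$. For small $\delta\ge0$, take
$$V=\Big(\sqrt\delta\,u,\ (B-\delta uu^*)^{1/2}(\Xi'\Xi'^*)^{-1/2}\Xi'\Big).$$
Then $VV^*=B$, and $\Sigma=\operatorname{diag}\big(\delta\sigma^2,\frac{1-\delta\sigma^2}{k-1}I\big)$. Letting $k\to\infty$ gives
$$d\,e(\lambda)\ge\mathbb E\langle A,B\rangle+\delta\lambda\|\mathbb E\,x^*u\|^2+2\delta\sigma\,\mathbb E\langle\xi,u\rangle+2\sqrt{1-\delta\sigma^2}\;\mathbb E\operatorname{Tr}(B-\delta uu^*)^{1/2}.$$
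At $\delta=0$ this reads $e(\lambda)\ge e_0$. Hence $e(\lambda)=e_0=e(0)$ for $\lambda\le\lambda_c$.

The derivative of the right side at $\delta=0$ is
$$\lambda\|\mathbb E\,x^*u\|^2+2\sigma\,\mathbb E\langle\xi,u\rangle-\mathbb E\langle u,Ru\rangle-d\mu\sigma^2 .$$
This is continuous in $u\in L^2$, so it suffices to make it positive for some square-integrable $u$.

Take $u=R^{-1}(\xi+\theta xa)$, where $a$ is a unit top eigenvector of $\mathbb E\,x^*R^{-1}x$. Then $\sigma^2=1+O(\theta^2)$, and the derivative equals
$$\frac{\theta^2}{\lambda_c}\Big(\frac\lambda{\lambda_c}-1\Big)-d\mu(\sigma-1)^2 .$$
For $\lambda>\lambda_c$ and small $\theta\neq0$, this is positive. Hence $e(\lambda)>e(0)$.

The claims about the overlap follow from convexity. It vanishes where $e$ is locally constant, and it is at least $(e(\lambda)-e(0))/\lambda-o_P(1)$ for $\lambda>\lambda_c$. ∎
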